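# THE NUMBER OF CERTIFIABLE CHANGE POINTS IN TIME-INHOMOGENEOUS VOLATILITY MODELS

Claude

*Autonomous unpublished manuscript*

This paper determines how many change points of the volatility can be certified from returns when, as in Mercurio and Spokoiny (2004), the change points may be stopping times. Innovations are Gaussian throughout. The returns of any volatility model have exactly the law of a mixture of such change point models, and we find the smallest expected number of change points that this requires. If volatility ratios and innovations are jointly stationary and ergodic, the smallest frequency, after a normalization of the scale, is an explicit total variation distance $\kappa$. No valid scale-invariant lower confidence bound certifies asymptotically more than $\kappa n$ change points among $n$ returns, and a single bound attains this limit in all such models. For independent centered Gaussian breaks of the log-volatility with standard deviation $b$ and geometric spacings of mean $m$, the certifiable fraction of the breaks is equivalent to $b\sqrt{m/(\pi e)}$ as $b\sqrt m\to0$. It equals one if the volatility is known to be independent of the innovations. For fractional Brownian log-volatility we find the order of $\kappa$, which has a transition at Hurst index $1/4$.

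*AMS subject classifications.* Primary 62M10; secondary 62G15, 62P20.

*Key words and phrases.* Change point, local homogeneity, lower confidence bound, maximal coupling, stochastic volatility.

**1. Introduction.** The purpose of this paper is to find out how much evidence a long series of asset returns can contain about the number of changes in its volatility.

Returns are commonly written as $R_t=\sigma_t\xi_t$ with independent standard Gaussian $\xi_t$. In stochastic volatility models $\sigma_t$ moves at every date [Harvey, Ruiz and Shephard (1994); Gatheral, Jaisson and Rosenbaum (2018)]. Mercurio and Spokoiny (2004), henceforth MS, instead search for intervals on which it can be treated as constant. Their change point model has an unusual feature: the breaks occur at stopping times, and the new levels may depend on past returns. Their Theorem 5.2 says that a break of relative size $b$ between two regimes of length $m$ is detected once $b\sqrt m$ is large enough.

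For a single break, a condition of this order is classically necessary. With many breaks, however, one may hope to do far better by pooling the evidence, and at least to count the breaks that cannot be located. If the volatility is known to be independent of the innovations, asymptotically all breaks can indeed be counted. We show that in the model of MS this fails, and we determine the exact limit. The obstruction is a process with fewer breaks that generates the same law of the returns.

Testing for changes in volatility has been developed further by Spokoiny (2009), Bibinger, Jirak and Vetter (2017) and Brutsche and Riepl (2026). Lower confidence bounds for the number of change points, a form of one-sided inference [Donoho (1988)], follow from Frick, Munk and Sieling (2014), Fryzlewicz (2024) and Jang and Walther (2024). Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) give optimal detection conditions. The power guarantees in these last four papers concern individually detectable changes of a fixed signal. Jin (2008) and Carpentier and Verzelen (2019) count weak nonzero means by Fourier deconvolution, a device that we borrow. Diebold and Inoue (2001) and Mikosch and Stărică (2004) show that breaks can imitate the second-order features of long memory. Here the whole law is imitated, with the smallest possible number of breaks.

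Our construction belongs to the tradition of mimicking theorems [Gyöngy (1986)]. The closest is Hobson (2016), who reproduces given one-dimensional marginals by a jump martingale that stays in place whenever it can. Switching with probability equal to a total variation distance is also familiar in online learning [Blum and Burch (2000)]. We apply this principle to the conditional laws of the volatility given the returns which the new process itself generates. To our knowledge, the resulting limit on inference, its attainability and its evaluation are new.

Section 2 fixes the setting and Section 3 gives the construction. Section 4 contains the main result. Sections 5 and 6 evaluate the limit for random breaks and for Gaussian log-volatility. Section 7 concludes, and Section 8 contains the proofs.

**2. Modeling volatility via change points.** A *volatility model* consists of a filtration $(\mathcal G_t)$ and returns

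$$R_t=\sigma_t\xi_t. \tag{2.1}$$

Here $\sigma_t>0$ is $\mathcal G_{t-1}$-measurable, and $\xi_t$ is standard normal, $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. We write $x_t=\log\sigma_t$ and $w_t=\log|\xi_t|$, and $\mathcal F_t$ is the $\sigma$-field generated by $R_1,\dots,R_t$. The number of change points in the sample is

$$N_n=\#\{1\le t<n:\sigma_{t+1}\ne\sigma_t\}.$$

Total variation distance, denoted by $\mathrm{TV}$, takes values in $[0,1]$. For random elements it refers to their laws.

2.1. *Predictable and exogenous models.* A model is *predictable* if $\sigma_t$ is a function of $R_1,\dots,R_{t-1}$ for every $t\ge1$. The successive dates counted by $N_n$ are then stopping times, and each new level is known at the corresponding date. This is the change point model in Section 5 of MS, which imposes no minimal spacing.

In a *mixture of predictable models*, the functions defining $\sigma_t$ are drawn at random at the start, independently of the innovations. A probability bound that holds in all predictable models also holds in their mixtures.

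A model is *exogenous* if $(\sigma_t)$ is independent of $(\xi_t)$, that is, if it is a mixture of models with deterministic volatility.

2.2. *Stationary models.* A volatility model indexed by $t\in\mathbb Z$ will be called *stationary* if the sequence $(\sigma_{t+1}/\sigma_t,\xi_t)$ is stationary and ergodic. This covers strictly stationary GARCH$(1,1)$ and ergodic stochastic volatility models, with or without leverage. It also covers exogenous random walk and fractional Brownian log-volatility. We observe $R_1,\dots,R_n$, and $N_n/n$ tends to $p=\mathbf P(\sigma_1\ne\sigma_0)$.

Define the *essential frequency of change points* by

$$\kappa=\mathrm{TV}\big((R_{-j}/\sigma_0)_{j\ge0},\ (R_{-j}/\sigma_1)_{j\ge0}\big). \tag{2.2}$$

It compares the past returns measured in units of today's volatility with the same returns measured in units of tomorrow's. Clearly $\kappa\le p$.

**3. Exact representation with the fewest change points.** In any volatility model, let $\mu_t$ and $\nu_t$ be the conditional laws of $x_t$ and of $x_{t+1}$ given $\mathcal F_t$. We regard them as functions of the returns, and we put $d_t=\mathrm{TV}(\mu_t,\nu_t)$. A second model, the *twin*, is generated as follows.

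*Initialization.* Draw $x_1^*$ from the law $\nu_0$ of $x_1$.

*Observation.* Put $R_t^*=e^{x_t^*}\xi_t^*$ with a new standard normal $\xi_t^*$. Evaluate $\mu_t$ and $\nu_t$ at $R_1^*,\dots,R_t^*$.

*Update.* Keep $x_{t+1}^*=x_t^*$ with probability $\frac{d(\mu_t\wedge\nu_t)}{d\mu_t}(x_t^*)$. Otherwise draw $x_{t+1}^*$ from $(\nu_t-\mu_t)^+/d_t$.

THEOREM 3.1. *The twin is a mixture of predictable models, and $(R_t^*)_{t\ge1}$ has the law of $(R_t)_{t\ge1}$. Every volatility model with this law of the returns has the same $\mu_t$ and $\nu_t$, and satisfies*

$$\mathbf P(\sigma_{t+1}\ne\sigma_t\mid\mathcal F_t)\ge d_t,\qquad t\ge1.$$

*The twin attains equality for every $t$.*

REMARK 3.1. Since $\mu_t$ and $\nu_t$ are preserved, every estimate of $\sigma_t$ or $\sigma_{t+1}$ based on $R_1,\dots,R_t$ has the same error distribution in both models. This includes the estimate of MS. Residual diagnostics also have the same law, so they cannot tell the original model from its twin.

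A statistic is *scale invariant* if it does not change when all returns are multiplied by one positive constant.

THEOREM 3.2. *Consider a stationary model and its rescaled returns $R_t/|R_0|$, $t\ge1$.*

(a) *The twin of the rescaled model satisfies $\mathbf EN_n\le(n-1)\kappa$ for all $n$. Every volatility model with the same law of the returns satisfies $\liminf\mathbf EN_n/n\ge\kappa$.*

(b) *A scale-invariant test based on $M$ consecutive returns, of level $\alpha$ under constant volatility, rejects in the stationary model with probability at most $\alpha+(M-1)\kappa$.*

Part (b) applies to the homogeneity test of MS with any power transformation, threshold and family of subintervals.

**4. Limits of inference.** A real-valued statistic $\hat K_n=\hat K_n(R_1,\dots,R_n)$ is called a *valid bound of level $\alpha$* if it is scale invariant and

$$\mathbf P(\hat K_n>N_n)\le\alpha\quad\text{in every predictable model.} \tag{4.1}$$

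For example, apply the test of MS to disjoint blocks. On a block without a change point its outcome depends on the innovations only. Hence the number of rejections, minus a binomial quantile for the false alarms, is a valid bound. The main result says how far any such procedure can go.

THEOREM 4.1. (a) *For every sequence of valid bounds of level $\alpha$, every stationary model and every $\delta>0$,*

$$\limsup_{n\to\infty}\mathbf P\big(\hat K_n>(\kappa+\delta)n\big)\le\alpha.$$

(b) *There are valid bounds $\hat K_n$ of level $1/n$, not depending on the model, such that $\hat K_n/n\to\kappa$ in probability in every stationary model.*

(c) *If (4.1) is required only for deterministic volatility, there are scale-invariant bounds of level $1/n$ such that $\hat K_n/n\to p$ in probability in every exogenous stationary model.*

Part (c) is a simple variant of the deconvolution argument of Jin (2008), included for comparison. It shows that, in an exogenous model, the loss from $p$ to $\kappa$ is caused entirely by the need to allow for feedback from past returns.

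REMARK 4.1. Consider the hypothesis that the model is predictable with $N_n\le cn$. By (b), it can be rejected consistently under a stationary model with $\kappa>c$. If $\kappa<c$, no scale-invariant test $\phi_n\in\{0,1\}$ of level $\alpha$ has asymptotic power above $\alpha$. Indeed, freezing any predictable model after $\lfloor cn\rfloor$ changes shows that $(\lfloor cn\rfloor+1)\phi_n$ is a valid bound, so (a) applies.

**5. Change point model with random breaks.** Consider the exogenous model with independent increments

$$x_{t+1}-x_t\sim(1-m^{-1})\,\delta_0+m^{-1}\mathcal N(0,b^2),\qquad m\ge1,\ b>0, \tag{5.1}$$

where $\delta_0$ is the point mass at zero. Here $p=1/m$, so $m\kappa$ is the fraction of the breaks that can be certified.

THEOREM 5.1. *In model (5.1), put $s=b\sqrt{2m}$. Then*

$$\tfrac14(1-e^{-s/6})\le m\kappa\le\min\{1,s\}.$$

*Uniformly in $m\ge1$, we have $m\kappa\to1$ as $s\to\infty$, and*

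$$m\kappa=(1+o(1))\,\frac{b\sqrt m}{\sqrt{\pi e}}\qquad\text{as }s\to0. \tag{5.2}$$

Thus a large value of $b\sqrt m$ is needed even to count most of the breaks in an arbitrarily long sample. When $b\sqrt m$ is small, the twin reproduces the rescaled returns with only the fraction (5.2) of the original number of breaks.

REMARK 5.1. The case $m=1$ is the random walk model of stochastic volatility, in which $\sigma_t$ changes every day. Its twin is exactly constant between change points whose mean frequency, for small $b$, is about one per $\sqrt{\pi e}/b\approx2.92/b$ days. No lower frequency is possible. The constant comes from the same Gaussian integral as the jump rate in Example 2.1 of Hobson (2016).

**6. Gaussian log-volatility.** Let the model be exogenous, and let $x_t$ have centered, stationary and ergodic Gaussian increments. Put $\omega_j=\mathbf E(x_j-x_0)^2$ and assume $\omega_1>0$. For $i,j\ge0$ define

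$$\Sigma_{ij}=\tfrac12(\omega_i+\omega_j-\omega_{|i-j|}),\qquad a_j=\omega_{j+1}-\omega_j.$$

For a sequence $v=(v_j)_{j\ge0}$ let

$$\|v\|=\sup_\theta\frac{\theta^\top v}{(|\theta|^2/2+\theta^\top\Sigma\theta)^{1/2}},$$

where $\theta\ne0$ has finite support and $|\cdot|$ is the Euclidean norm. Let $\mathbf 1=(1,1,\dots)$.

THEOREM 6.1. *With $\Lambda=\|a\|\,\|\mathbf 1\|\in(0,\infty]$,*

$$\tfrac14(1-e^{-\Lambda/10})\le\kappa\le\min\{1,2\Lambda\}.$$

For fractional Brownian log-volatility, $\omega_j=\varepsilon^2j^{2H}$. Over an interval of length

$$\ell=\varepsilon^{-2/(2H+1)},$$

the typical movement $\varepsilon\ell^H$ equals the order $\ell^{-1/2}$ of the error of a local average. This is the balance by which MS describe an interval of approximate homogeneity.

THEOREM 6.2. *Let $\omega_j=\varepsilon^2j^{2H}$ with $0<H<1$ and $\ell\ge2$. Up to constants depending only on $H$,*

$$\kappa\asymp\begin{cases}\ell^{-1},&H>1/4,\\ \ell^{-1}\sqrt{\log\ell},&H=1/4,\\ \ell^{-1/2-2H},&H<1/4.\end{cases}$$

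For $H>1/4$, approximate homogeneity can therefore be replaced by exact homogeneity, with $O(1)$ change points on average per interval of length $\ell$. The law of the rescaled returns is unchanged. For $H\le1/4$ the number required per interval grows without bound as $\ell\to\infty$, and Theorem 4.1(b) shows that a long enough sample reveals this.

**7. Conclusions and outlook.** When change points may be stopping times, their certifiable frequency in a stationary model is exactly $\kappa$. It can be much smaller than the true frequency, even if the true breaks are independent of the returns.

Our inferential results concern scale-invariant procedures and Gaussian innovations. In Theorem 4.1 the model is fixed while $n\to\infty$. The bound in part (b) establishes attainability, and we claim neither a convergence rate nor practical efficiency for it. The effect of a minimal spacing between change points and the constants in Theorem 6.2 remain open.

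**8. Proofs.** We start with three auxiliary results. The variable $w=\log|\xi|$ has density proportional to $\exp(w-e^{2w}/2)$ and variance $\pi^2/8<5/4$. Its characteristic function

$$\psi(u)=\pi^{-1/2}2^{iu/2}\,\Gamma\big((1+iu)/2\big)$$

is smooth and has no zeros.

LEMMA 8.1. *Let $F(v,z)$ be bounded, measurable and Lipschitz in $z\in\mathbb R$ uniformly in $v$. For every $\delta>0$ there is a bounded measurable $G$ such that $|\mathbf EG(v,z+w)-F(v,z)|\le\delta$ for all $v,z$. The same holds with $w$ replaced by the difference of two independent copies.*

PROOF. Take a smooth, even, compactly supported $\chi$ with $\chi(0)=1$, and put

$$k_h(z)=\frac1{2\pi}\int e^{iuz}\chi(hu)\,du,\qquad q_h(z)=\frac1{2\pi}\int e^{iuz}\frac{\chi(hu)}{\psi(u)}\,du.$$

Both are real Schwartz functions, and $\mathbf Eq_h(z+w)=k_h(z)$. The convolution $G=F*q_h$ in $z$ is bounded, and $\mathbf EG(v,z+w)=(F*k_h)(v,z)$. This differs from $F(v,z)$ by $O(h)$ uniformly. For the last assertion use $|\psi|^2$ in place of $\psi$. $\square$

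Define

$$\rho_t=\frac{R_t}{|R_{t-1}|},\quad V_t^k=(\rho_{t-k+1},\dots,\rho_t),\quad Z_t=\log\frac{\sigma_t}{|R_t|},\quad Z_t'=\log\frac{\sigma_{t+1}}{|R_t|}.$$

In a stationary model $(\rho_t,Z_t,Z_t')$ is stationary and ergodic. Let $g_{t,k}$ be the total variation distance between the conditional laws of $Z_t$ and $Z_t'$ given $V_t^k$.

LEMMA 8.2. *In a stationary model,*

$$\mathbf Eg_{0,k}=\mathrm{TV}\big((V_0^k,Z_0),(V_0^k,Z_0')\big)\uparrow\kappa\quad\text{as }k\to\infty,$$

*and $n^{-1}\sum_{t\le n}g_{t,t}\to\kappa$ in $L^1$.*

PROOF. The equality holds because the two pairs have the same first component. The map

$$(y_j)_{j\ge0}\mapsto\big((y_j/|y_{j+1}|)_{j\ge0},\,-\log|y_0|\big)$$

on sequences with nonzero entries has a measurable inverse. It takes the two sequences in (2.2) to $((\rho_{-j}),Z_0)$ and $((\rho_{-j}),Z_0')$. Total variation on a sequence space is the increasing limit of its finite-dimensional versions, which gives the first assertion.

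Next, $g_{0,k}$ is the supremum of $|\mathbf P(Z_0\in A|V_0^k)-\mathbf P(Z_0'\in A|V_0^k)|$ over a countable generating algebra. It is therefore a bounded submartingale in $k$. Hence $g_{t,k}\to g_t$ in $L^1$, where $(g_t)$ is stationary and ergodic with mean $\kappa$. Since $\mathbf E|g_{t,t}-g_t|=\mathbf E|g_{0,t}-g_0|\to0$, the ergodic theorem completes the proof. $\square$

For the third lemma, let $\xi_j,\eta_i$ be independent standard normal variables and $w_j=\log|\xi_j|$. With square summable constants $(h,c)$ associate

$$D=\sum_jh_j\frac{\partial}{\partial w_j}+\sum_ic_i\frac{\partial}{\partial\eta_i},\qquad S=\sum_jh_j(\xi_j^2-1)+\sum_ic_i\eta_i.$$

Thus $\mathbf ES^2=2|h|^2+|c|^2$. Define $D',S'$ from $(h',c')$ in the same way, and put $J=2\sum h_jh_j'\xi_j^2+\sum c_ic_i'$.

LEMMA 8.3. *Let $\Phi$ be a smooth function of finitely many of the $w_j,\eta_i$, with bounded derivatives and values in $[0,1]$. Then*

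$$|\mathbf EDD'\Phi|\le\tfrac12\mathbf E|SS'-J|\le(\mathbf ES^2\,\mathbf ES'^2)^{1/2}.$$

PROOF. By truncation we may assume that the sums are finite. Applying $D$ to the logarithm of the joint density gives $-S$, and $D'S=J$. Two integrations by parts give $\mathbf EDD'\Phi=\mathbf E\Phi(SS'-J)$. As $\mathbf E(SS'-J)=0$, we may replace $\Phi$ by $\Phi-1/2$ on the right. The last inequality follows by applying Cauchy–Schwarz to $\mathbf E|SS'|$ and to $\mathbf E|J|$. $\square$

PROOF OF THEOREM 3.1. In any volatility model, the conditional characteristic function of $\log|R_{t+1}|$ given $\mathcal F_t$ is that of $\nu_t$ multiplied by $\psi$. Since $\psi$ has no zeros, the law of the returns determines $\nu_t$. It also determines $\mu_t$, by Bayes' formula:

$$\mu_t(dx)\propto\exp(-x-R_t^2e^{-2x}/2)\,\nu_{t-1}(dx).$$

The asserted inequality is now the coupling inequality, applied conditionally on $\mathcal F_t$.

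For the twin, suppose that $(R_1^*,\dots,R_{t-1}^*,x_t^*)$ has the law of $(R_1,\dots,R_{t-1},x_t)$, as it does for $t=1$. By (2.1) the laws still agree after $R_t^*$ and $R_t$ are appended. So $x_t^*$ has conditional law $\mu_t$ given $R_1^*,\dots,R_t^*$. The update then gives $x_{t+1}^*$ the conditional law

$$\mu_t\wedge\nu_t+(\nu_t-\mu_t)^+=\nu_t,$$

which completes the induction. Given the returns, a new value is drawn with probability $d_t$, so equality holds.

Finally, the Radon–Nikodym derivatives can be chosen jointly measurable. We can thus write $x_{t+1}^*$ as a measurable function of $R_1^*,\dots,R_t^*$, $x_t^*$ and an independent uniform variable $U_t$, with $U_0$ generating $x_1^*$. For fixed values of $(U_t)$ the model is predictable. $\square$

PROOF OF THEOREM 3.2. The rescaled returns follow a volatility model with volatility $\sigma_t/|R_0|$, $t\ge1$. The first $t$ of them generate the same $\sigma$-field as $V_t^t$. The rescaled log-volatilities at $t$ and $t+1$ are obtained from $Z_t$ and $Z_t'$ by adding $\log|R_t/R_0|$, which is measurable for this $\sigma$-field. Therefore

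$$d_t=g_{t,t}\quad\text{in the rescaled model.} \tag{8.1}$$

Part (a) follows from Theorem 3.1 and Lemma 8.2.

A scale-invariant test has the same rejection probability in the stationary model and in this twin. On the event $N_M=0$, its outcome in the twin equals its outcome on $\xi_1^*,\dots,\xi_M^*$. The rejection probability is thus at most $\alpha+\mathbf EN_M$, which proves (b). $\square$

PROOF OF THEOREM 4.1(a). We need to control the number of changes in probability. Fix an integer $L$ and modify the twin of the rescaled model: whenever $t$ is a multiple of $L$, draw $x_{t+1}^*$ from $\nu_t$ without using $x_t^*$. The induction in the proof of Theorem 3.1 is unaffected. The law of the returns is therefore unchanged, and at all other dates the conditional probability of a change is still $d_t$. Put

$$B_j=\sum_{jL<t<(j+1)L}\big(1\{x_{t+1}^*\ne x_t^*\}-d_t\big).$$

Then $|B_j|\le L$ and $\mathbf E(B_j|R_1^*,\dots,R_{jL}^*)=0$.

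Because of the modification, $B_j$ is a function of $R_1^*,\dots,R_{jL}^*$ and of the pairs $(U_t,\xi_{t+1}^*)$ with $jL\le t<(j+1)L$. Its conditional mean given all earlier pairs is therefore zero as well. So the $B_j$ are bounded martingale differences. The number $N_n^*$ of changes in the modified twin satisfies

$$N_n^*\le\lceil n/L\rceil+\sum_{t<n+L}d_t+\sum_{0\le j<\lceil n/L\rceil}B_j=(L^{-1}+\kappa)n+o_P(n),$$

by (8.1) and Lemma 8.2.

The modified twin is a mixture of predictable models, so (4.1) holds for it. By scale invariance, $\hat K_n$ has the same law there as in the stationary model. Consequently,

$$\mathbf P\big(\hat K_n>(\kappa+\delta)n\big)\le\alpha+\mathbf P\big(N_n^*>(\kappa+\delta)n\big).$$

The last term tends to zero if $L>1/\delta$. $\square$

PROOF OF THEOREM 4.1(b). Fix $k\ge1$, $\delta\in(0,1]$ and a compactly supported Lipschitz function $f:\mathbb R^{k+1}\to[0,1]$. Write $V_t=V_t^k$, which is observed for $k<t\le n$. In any volatility model,

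$$1\{\sigma_{t+1}\ne\sigma_t\}\ge f(V_t,Z_t')-f(V_t,Z_t).$$

Summing, and shifting the index in the second term, gives

$$N_n\ge\sum_{k<t<n}\Delta_t-1,\qquad\Delta_t=f(V_t,Z_t')-f(V_{t+1},Z_{t+1}). \tag{8.2}$$

Since $\rho_{t+1}=e^{Z_t'}\xi_{t+1}$ and $Z_{t+1}=-w_{t+1}$, we have $\mathbf E(\Delta_t|\mathcal G_t)=F(V_t,Z_t')$, where

$$F(v,z)=f(v,z)-\mathbf Ef(v_2,\dots,v_k,e^z\xi,-\log|\xi|).$$

This function is Lipschitz in $z$ uniformly in $v$, because $|e^z\xi|$ is bounded wherever the last integrand is nonzero.

Take $G$ from Lemma 8.1. As $\log|\rho_{t+1}|=Z_t'+w_{t+1}$, the observable variable $G_t=G(V_t,\log|\rho_{t+1}|)$ satisfies

$$|\mathbf E(G_t-\Delta_t\mid\mathcal G_t)|\le\delta. \tag{8.3}$$

Thus $G_t-\Delta_t-\delta$ are supermartingale differences, bounded by $c=\sup|G|+2$. By (8.2) and Azuma's inequality, the statistic

$$T_n=\sum_{k<t<n}G_t-\delta n-1-2c\sqrt{n\log n}$$

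satisfies $\mathbf P(T_n>N_n)\le n^{-2}$ in every volatility model.

For each $k$ choose a countable family of such functions $f$ that is uniformly dense among the continuous, compactly supported functions with values in $[0,1]$. Enumerate all triples $(k,f,\delta)$ with rational $\delta$, and let $\hat K_n$ be the maximum of $T_n$ over the first $n$ triples. It depends only on the $\rho_t$, and it is a valid bound of level $1/n$.

In a stationary model, (8.3) and the ergodic theorem give, for each triple,

$$\lim T_n/n\ge\mathbf Ef(V_0,Z_0')-\mathbf Ef(V_0,Z_0)-2\delta\quad\text{a.s.}$$

By Lemma 8.2 the supremum of the right-hand side over the triples is $\kappa$. So $\liminf\hat K_n/n\ge\kappa$ almost surely. Part (a), with arbitrarily small $\alpha$, gives the matching upper bound in probability. $\square$

PROOF OF THEOREM 4.1(c). We have $\log|\rho_{t+1}|=x_{t+1}-x_t+w_{t+1}-w_t$. Apply the last assertion of Lemma 8.1 to $F_i(z)=\min\{1,i|z|\}$ with $\delta=1/i$. Call the resulting function $G_i$, and set

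$$\hat K_n=\max_{i\le n}\Big\{\sum_{t=1}^{n-1}G_i(\log|\rho_{t+1}|)-\frac ni-4\sup|G_i|\sqrt{n\log(2n)}\Big\}.$$

For deterministic volatility the sum has mean at most $N_n+n/i$. Its even terms are independent, and so are its odd terms. Hoeffding's inequality gives $\mathbf P(\hat K_n>N_n)\le2n(2n)^{-2}\le1/n$.

This bound extends to exogenous models by mixing. If the model is also stationary, then $N_n/n\to p$, while almost surely

$$\liminf\hat K_n/n\ge\sup_i\{\mathbf EF_i(x_1-x_0)-2/i\}=p.\qquad\square$$

*A reduction for exogenous models.* In the remaining proofs the signs of the returns are independent of their absolute values and of the volatility, so they can be dropped from (2.2). Relabel $\xi_{-j}$ as $\xi_j$, and put $X_j=x_{-j}-x_0$ and $Y_j=w_j+X_j$ for $j\ge0$. Then

$$\kappa=\mathrm{TV}\big(Y,\ Y-(x_1-x_0)\mathbf 1\big). \tag{8.4}$$

To bound this distance from above, it suffices to compare expectations of smooth, compactly supported functions $f$ of finitely many coordinates with $0\le f\le1$. We write $\partial_v$ for the derivative in direction $v$.

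PROOF OF THEOREM 5.1. Here $x_1-x_0$ is independent of $Y$. With an independent standard normal $\eta$, (8.4) becomes

$$m\kappa=\mathrm{TV}(Y,Y+b\eta\mathbf 1). \tag{8.5}$$

All limits below are along arbitrary sequences of pairs $(m,b)$, which gives the uniformity in $m$. If $\varphi$ is the standard normal density, then

$$\tfrac12\mathbf E|\eta^2-1|=\int_{-1}^1(1-z^2)\varphi(z)\,dz=2\varphi(1). \tag{8.6}$$

Note that $s\varphi(1)=b\sqrt{m/(\pi e)}$.

*Upper bounds.* We may assume $s<1$. Put $r=1-s$. The breaks divide the indices $j\ge0$ into consecutive segments $E_0,E_1,\dots$, whose lengths are independent and geometric with mean $m$. On $E_i$ we have $X_j=b(\eta_1+\dots+\eta_i)$.

Condition on the segments. In Lemma 8.3 take $D'=D$, with $h_j=r^i$ for $j\in E_i$ and $c_i=\sqrt{2m}\,r^{i-1}$ for $i\ge1$. Then, for $j\in E_i$,

$$DY_j=r^i+s(1+r+\dots+r^{i-1})=1.$$

So $D$ acts on functions of $Y$ as $\partial_{\mathbf 1}$. The heat equation gives

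$$\mathbf Ef(Y+b\eta\mathbf 1)-\mathbf Ef(Y)=\frac{b^2}2\int_0^1\mathbf E\,\partial_{\mathbf 1}^2f(Y+\sqrt u\,b\eta\mathbf 1)\,du.$$

Applying the lemma conditionally on $\eta$ and the segments, we obtain

$$m\kappa\le\tfrac14b^2\,\mathbf E|S^2-J|. \tag{8.7}$$

Here $S=\sum_{i\ge0}r^iA_i$ and $J=\sum_{i\ge0}r^{2i}A_i'$, with the independent and identically distributed pairs

$$A_i=\sum_{j\in E_i}(\xi_j^2-1)+\sqrt{2m}\,\eta_{i+1},\qquad A_i'=2\sum_{j\in E_i}\xi_j^2+2m.$$

We have $\mathbf EA_i=0$ and $\mathbf EA_i^2=\mathbf EA_i'=4m$. Since $\mathbf E|E_i|^2\le2m^2$, both $\mathbf EA_i^4$ and $\mathbf EA_i'^2$ are $O(m^2)$. Thus

$$\mathbf ES^2=\mathbf EJ=\mathcal I:=\frac{4m}{1-r^2},\qquad b^2\mathcal I=\frac{2s}{2-s}.$$

By (8.7), $m\kappa\le s/(2-s)\le s$.

As $s\to0$, the fourth-moment Lyapunov ratio of $S$ and the variance of $J/\mathcal I$ are $O(s)$. Hence $J/\mathcal I\to1$ in $L^1$, and $S^2/\mathcal I$ converges in law to $\eta^2$. The variables $S^2/\mathcal I$ are uniformly integrable, being nonnegative with the same mean as their limit. Now (8.6) and (8.7) give $m\kappa\le(1+o(1))s\varphi(1)$.

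*The matching lower bound.* Let $s\to0$. Put $q=s/m$ and $\lambda_j=q(1-q)^j$. The increments of $X$ have variance $q^2/2$ and fourth moment $3mq^4/4$. Define

$$W=(2q)^{-1/2}\log\sum_{j\ge0}\lambda_je^{2Y_j}.$$

Replacing $Y$ by $Y+b\eta\mathbf 1$ turns $W$ into $W+\sqrt s\,\eta$.

We claim that $W$ converges in law to $\mathcal N(0,1)$. Write $\sum\lambda_je^{2Y_j}=1+M_0+M_1+M_2$, where

$$M_0=\sum_{j\ge0}\lambda_j(\xi_j^2-1)+2\sum_{j\ge1}(1-q)^j(X_j-X_{j-1}),$$

$$M_1=\sum_{j\ge0}\lambda_j(e^{2X_j}-1-2X_j)\xi_j^2,\qquad M_2=2\sum_{j\ge0}\lambda_jX_j(\xi_j^2-1).$$

The terms of $M_0$ are independent and centered. Their variances sum to $(2+o(1))q$, and their fourth moments sum to $O(mq^3)=O(sq^2)$. So $M_0/\sqrt{2q}$ is asymptotically standard normal.

Next, $M_1\ge0$, and $\mathbf Ee^{2X_j}\le(1+2q^2)^j$ for small $s$. This gives $\mathbf EM_1\le(1-2q)^{-1}-1=O(q)$. Also $\mathbf EM_2^2=4q^2\sum j\lambda_j^2=O(q^2)$. The claim follows.

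For a smooth, compactly supported $f:\mathbb R\to[0,1]$, (8.5) and Taylor's formula now yield

$$m\kappa\ge\mathbf Ef(W)-\mathbf Ef(W+\sqrt s\,\eta)=-\frac s2\mathbf Ef''(W)+O(s^{3/2}).$$

Moreover, $-\mathbf Ef''(W)\to\int f(z)(1-z^2)\varphi(z)\,dz$. Letting $f$ approach the indicator of $[-1,1]$ and using (8.6) completes the proof of (5.2).

*The remaining assertions.* For arbitrary $s$, let $k=\lceil\sqrt m/b\rceil$ and $\bar W=(bk)^{-1}\sum_{j<k}(Y_j-\mathbf EY_j)$. Then

$$\mathbf E\bar W^2\le\frac1{b^2}\Big(\frac5{4k}+\frac{(k-1)b^2}{2m}\Big)\le\frac7{4b\sqrt m}\le\frac3s.$$

By (8.5), $m\kappa\ge\mathrm{TV}(\bar W,\bar W+\eta)$. With $u=\sqrt{s/3}$ we have $\mathbf E\cos(u\bar W)\ge1/2$, and adding $\eta$ to $\bar W$ multiplies this expectation by $e^{-s/6}$. Hence $2m\kappa\ge(1-e^{-s/6})/2$.

As $s\to\infty$, $\bar W\to0$ in probability, whereas $\bar W+\eta$ has a density bounded by one. Hence $m\kappa\to1$. $\square$

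PROOF OF THEOREM 6.1. Restrict all vectors and matrices to their first $k$ coordinates. The two vectors in (8.4) are sums of $w$ and an independent centered Gaussian vector. The Gaussian parts have covariances $\Sigma_0$ and $\Sigma_1$, where

$$\Sigma_u=\Sigma+\frac u2(a\mathbf 1^\top+\mathbf 1a^\top),\qquad0\le u\le1.$$

Put $C_u=\frac12\mathrm{Id}+\Sigma_u$ and $Y^u=w+\Sigma_u^{1/2}\eta$, with a standard normal vector $\eta$. The numbers

$$\Lambda_k=(a^\top C_0^{-1}a)^{1/2}(\mathbf 1^\top C_0^{-1}\mathbf 1)^{1/2}$$

increase to $\Lambda$.

For the upper bound we may assume $\Lambda\le1/2$. Since $|(\theta^\top a)(\theta^\top\mathbf 1)|\le\Lambda\,\theta^\top C_0\theta$ for all $\theta$, we have $C_u\ge C_0/2$. The Gaussian interpolation formula gives

$$\mathbf Ef(Y^1)-\mathbf Ef(Y^0)=\frac12\int_0^1\mathbf E\,\partial_a\partial_{\mathbf 1}f(Y^u)\,du.$$

For a vector $v$, choose $h=C_u^{-1}v/2$ and $c=\Sigma_u^{1/2}C_u^{-1}v$ in Lemma 8.3. Then $DY^u=v$ and $\mathbf ES^2=v^\top C_u^{-1}v\le2v^\top C_0^{-1}v$. Taking $v=a$ for $D$ and $v=\mathbf 1$ for $D'$ bounds the integrand by $2\Lambda$ in absolute value. So $\kappa\le\Lambda$ in this case.

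For the lower bound, choose the sign so that $C_0^{-1/2}a$ and $\pm C_0^{-1/2}\mathbf 1$ form an angle of at most $\pi/2$. Let $C_0^{1/2}\theta$ bisect this angle, with $\theta^\top C_0\theta=2/5$. Then $\tau=(\theta^\top a)(\theta^\top\mathbf 1)$ satisfies $|\tau|\ge\Lambda_k/5$. Also $\operatorname{Var}(\theta^\top Y^0)\le\frac52\theta^\top C_0\theta=1$, so

$$\mathbf E\cos\big(\theta^\top(Y^0-\mathbf Ew)\big)\ge1/2.$$

Replacing $Y^0$ by $Y^1$ multiplies this expectation by $e^{-\tau/2}$. Hence $2\kappa\ge\frac12|1-e^{-\tau/2}|\ge\frac12(1-e^{-\Lambda_k/10})$. Let $k\to\infty$. $\square$

PROOF OF THEOREM 6.2. Constants may depend on $H$. We have $\varepsilon=\ell^{-H-1/2}$ and $a_j\asymp\varepsilon^2(j+1)^{2H-1}$. Therefore

$$Q:=\sum_{0\le j\le\ell}a_j^2\asymp\ell^{-4H-2}\sum_{1\le j\le\ell}j^{4H-2}\gtrsim\ell^{-3}. \tag{8.8}$$

We show that $\|\mathbf 1\|^2\asymp\ell$ and $\|a\|^2\asymp Q$.

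The restriction of $\Sigma$ to the indices $j\le\ell$ has trace at most $\varepsilon^2\ell^{2H+1}=1$. Taking $\theta_j=v_j1\{j\le\ell\}$ gives $\|v\|^2\ge\frac23\sum_{j\le\ell}v_j^2$. This proves both lower bounds.

For the upper bounds we use $\|v\|\le\sqrt2|v|$ and the spectral representation of fractional Brownian motion,

$$\theta^\top\Sigma\theta=c_H\varepsilon^2\int\Big|\sum_j\theta_j(e^{iuj}-1)\Big|^2|u|^{-2H-1}\,du.$$

Let $g$ be smooth and supported in $[-2,2]$, and let $L>0$. Fourier inversion and Cauchy–Schwarz give

$$\big\|(g(j/L)-g(0))_{j\ge0}\big\|\le\frac C{\varepsilon L^H}\Big(\int|\hat g(u)|^2|u|^{2H+1}du\Big)^{1/2}\le\frac{C\|g\|_{C^2}}{\varepsilon L^H}. \tag{8.9}$$

Fix a smooth $\chi$ that is supported in $[-2,2]$ and equals one on $[-1,1]$. Splitting $1=\chi(j/\ell)+(1-\chi(j/\ell))$ yields

$$\|\mathbf 1\|\le C\sqrt\ell+C\varepsilon^{-1}\ell^{-H}\le C\sqrt\ell.$$

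Next, with $L_i=2^i\ell$, write $a_j=a_j\chi(j/\ell)+\sum_{i\ge1}g_i(j/L_i)$. Here $g_i(y)=0$ for $y\le0$, and for $y>0$

$$g_i(y)=2H\varepsilon^2L_i^{2H-1}\big(\chi(y)-\chi(2y)\big)\int_0^1(y+u/L_i)^{2H-1}\,du.$$

Each $g_i$ is supported in $[1/2,2]$, and $\|g_i\|_{C^2}\le C\varepsilon^2L_i^{2H-1}$. Since $H<1$, (8.8) and (8.9) give

$$\|a\|\le C\sqrt Q+C\varepsilon\sum_{i\ge1}L_i^{H-1}\le C\sqrt Q+C\ell^{-3/2}\le C\sqrt Q.$$

Thus $\Lambda\asymp\sqrt{\ell Q}$. By (8.8) this has the three stated orders and is bounded, so Theorem 6.1 gives $\kappa\asymp\Lambda$. $\square$

## REFERENCES

BIBINGER, M., JIRAK, M. and VETTER, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.* **45** 1542–1578.

BLUM, A. and BURCH, C. (2000). On-line learning and the metrical task system problem. *Machine Learning* **39** 35–58.

BRUTSCHE, J. and RIEPL, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

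CARPENTIER, A. and VERZELEN, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47** 93–126.

DIEBOLD, F. X. and INOUE, A. (2001). Long memory and regime switching. *J. Econometrics* **105** 131–159.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

FRICK, K., MUNK, A. and SIELING, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. Ser. B* **76** 495–580.

FRYZLEWICZ, P. (2024). Narrowest significance pursuit: Inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* **119** 1633–1646.

GATHERAL, J., JAISSON, T. and ROSENBAUM, M. (2018). Volatility is rough. *Quant. Finance* **18** 933–949.

GYÖNGY, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* **71** 501–516.

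HARVEY, A., RUIZ, E. and SHEPHARD, N. (1994). Multivariate stochastic variance models. *Rev. Econom. Stud.* **61** 247–264.

HOBSON, D. (2016). Mimicking martingales. *Ann. Appl. Probab.* **26** 2273–2303.

JANG, J. and WALTHER, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

JIN, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. Ser. B* **70** 461–493.

MERCURIO, D. and SPOKOINY, V. (2004). Statistical inference for time-inhomogeneous volatility models. *Ann. Statist.* **32** 577–602.

MIKOSCH, T. and STĂRICĂ, C. (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Rev. Econom. Statist.* **86** 378–390.

SPOKOINY, V. (2009). Multiscale local change point detection with applications to value-at-risk. *Ann. Statist.* **37** 1405–1436.

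VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.
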